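\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=magenta]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Dkl}{\mathrm{D_{KL}}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}

\title{Identifying the parameter distribution of an epidemic wave\\ from cross-sectional data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study whether one-dimensional pushforward constraints determine the distribution of the random parameters of a nonlinear model. For the SIR model with all four parameters random, we prove that the distributions of new cases at a set of times determine every compactly supported parameter distribution if and only if the set is infinite. The result is global and assumes no density, independence or parametric form. Its proof shows that the constraints can be conditioned on the unobserved growth and decay rates. The same method identifies the joint law of reproduction number, size and onset in models with any number of infected compartments. We also prove a stability estimate: $t$ equally spaced SIR constraints in any time window determine the distribution within Wasserstein distance $O(t^{-1/20})$, so iterative proportional fitting recovers it as constraints are added. Finally, we show that this does not remove the curse of dimensionality. For every nondegenerate analytic model with $l\geq3$ parameters, no estimator based on $n$ unpaired observations in a fixed window converges uniformly faster than $(\log n)^{-2/l}$.
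\end{abstract}

\section{Introduction}

Statistical calibration treats the parameter $\lambda\in\Lambda\subseteq\R^l$ of a computer model as a random variable whose law $P^\dagger$ describes a population of counties, cells or patients \cite{BBE}. Let $Q_s(\lambda)=Q(\lambda;s)$ be a scalar model output at time $s$. Cross-sectional data at that time reveal the pushforward $(Q_s)_\sharp P^\dagger$, which we call a \emph{snapshot}. Snapshots at times $s_1,\dots,s_t$ give the constraint sets
\begin{equation}\label{eq:constraints}
\mathcal C_j=\{P:(Q_{s_j})_\sharp P=(Q_{s_j})_\sharp P^\dagger\},\qquad j=1,\dots,t.
\end{equation}
The iterative proportional fitting procedure (IPFP) \cite{DS,Csiszar} reweights a reference distribution $P_0$ to meet these constraints in turn. Its convergence in this setting is studied by Jiang et al.\ \cite{Jiang} and by Shi and Estep \cite{SE}.

Shi and Estep propose using many low-dimensional constraints in place of one high-dimensional constraint. They expect enough constraints to give an accurate solution while avoiding the curse of dimensionality. Convergence of IPFP does not settle this, because $\bigcap_j\mathcal C_j$ may contain laws far from $P^\dagger$. Two questions remain. Do the constraints eventually determine $P^\dagger$? If so, how many constraints and observations are needed? We answer both for the model of their COVID-19 application, up to the values of the exponents.

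\textbf{Calibration of the SIR model.} That application uses
\begin{equation}\label{eq:sir}
S'=-\beta SI,\qquad I'=\beta SI-\gamma I,\qquad S(0)=S_0,\quad I(0)=I_0,
\end{equation}
where $(S_0,I_0,\beta,\gamma)$ varies between counties, and the output is the weekly increment $S(s)-S(s+7)$. A count of variables suggests that identification is impossible. The unknown is a distribution in four variables, while the snapshots depend on only two: time and output value.

Some simple models with four parameters do fail. Consider $Q=e^{a_1-\kappa_1s}+e^{a_2-\kappa_2s}$ with $\kappa_1<\kappa_2$. One trajectory determines all four parameters. However, John's operator $D=\partial_{a_1}\partial_{\kappa_2}-\partial_{a_2}\partial_{\kappa_1}$ annihilates every smooth function of $(a_1-\kappa_1s,\,a_2-\kappa_2s)$ \cite{John}. Hence adding $Dg$ to a density, with $g$ smooth and compactly supported, changes no snapshot at any time.

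We show that the SIR model behaves differently. At each end of an epidemic wave, the output is a power series in a single exponential. Suitable negative moments of the snapshots isolate the terms of this series one at a time, even though the rate is random. This allows us to condition on the growth and decay rates. These two rates fix the shape of an SIR wave, and the remaining scale and time shift can be deconvolved.

\textbf{Related work on identification.} For outputs linear in $\lambda$, the problem goes back to Cram\'er and Wold \cite{CW} and R\'enyi \cite{Renyi}. It also arises in random coefficient regression \cite{BH}. The closest result for dynamical systems is due to Zeng et al.\ \cite{Zeng}, who treat linear systems with known coefficients and random initial states. Nonlinear models with random parameters have been examined numerically within parametric families \cite{Browning}. Finitely many linear projections suffice under structural assumptions such as low rank \cite{Vandermeulen}.

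Support theorems for analytic Radon transforms \cite{BQ,MST} cover nonlinear level sets. They require the family of level sets to have at least the dimension of the parameter space, which here means $l\leq2$. To our knowledge, global nonparametric identification from scalar snapshots has not been established for the SIR model or for the other models treated below.

\textbf{Related work on ill-posedness.} Our result that finitely many analytic constraints never suffice is in the spirit of the results of Vitushkin and Henkin on smooth superpositions \cite{VH}. Our statistical lower bound adapts the dimension-counting approach to instability of Mandache \cite{Mandache} and Koch, R\"uland and Salo \cite{KRS}. The stability proof uses the classical two-constants and three-circles theorems.

\textbf{Summary.} The paper has three main contributions.
\begin{itemize}
\item We prove global identification for waves whose shape is determined by their exponential rates. For the SIR model, a set of observation times identifies the parameter distribution exactly when it is infinite. The theorem also covers multi-compartment models that do not reduce to a scalar equation.
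\item We prove a stability estimate that is polynomial in the number of constraints and logarithmic in the data error. It bounds the distance from the IPFP iterates to the true distribution.
\item We prove a lower bound for general analytic models with $l\geq3$ parameters. Wasserstein accuracy $\epsilon$ requires $\exp(c\epsilon^{-l/2})$ unpaired observations. For the SIR model, the minimax error lies between constant multiples of $(\log n)^{-1/2}$ and $(\log n)^{-1/20}$.
\end{itemize}

Section~\ref{subsec:pre} fixes notation. Section~\ref{sec:main} proves identification, and Section~\ref{sec:stab} treats stability and sample size. Section~\ref{sec:app} applies the results to epidemic models, and Section~\ref{sec:con} lists open problems. The longer proofs are collected in Section~\ref{sec:proofs}.

\subsection{Preliminary}\label{subsec:pre}

A \emph{design} is a set $T\subseteq\R$ of observation times. It \emph{identifies} the model if any two compactly supported probability measures on $\Lambda$ with the same snapshots at all $s\in T$ are equal. A compactly supported complex measure $\mu$ is \emph{null for $T$} if $(Q_s)_\sharp\mu=0$ for all $s\in T$.

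When $Q$ is positive and real analytic, put
\begin{equation}\label{eq:M}
M_\mu(z,s)=\int Q(\lambda;s)^z\,d\mu(\lambda),\qquad z\in\C .
\end{equation}
This is the Laplace transform of $(\log Q_s)_\sharp\mu$. Thus $\mu$ is null for $T$ if and only if $M_\mu$ vanishes on $\C\times T$. Since $M_\mu$ is real analytic in $s$, a measure that is null for a set with a finite accumulation point is null for $\R$.

We write $W_1$ for the Wasserstein distance, $W_1(P,P')=\sup\int\varphi\,d(P-P')$, where the supremum is over $1$-Lipschitz functions $\varphi$.

We use the following result of Csisz\'ar \cite{Csiszar}. Let $\mathcal C$ be a convex set of probability measures that is closed in total variation and contains a member with $\Dkl(P\Vert P_0)<\infty$. Then $\Dkl(\cdot\Vert P_0)$ has a unique minimizer $P^*$ on $\mathcal C$, called the I-projection, and
\begin{equation}\label{eq:triangle}
\Dkl(P\Vert P_0)\geq\Dkl(P\Vert P^*)+\Dkl(P^*\Vert P_0),\qquad P\in\mathcal C.
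\end{equation}

\section{The identification of parameter distributions}\label{sec:main}

We consider outputs described by a shape $\theta$, a logarithmic scale $a$ and a time shift $\tau$.

\begin{assumption}\label{assp:wave}
The parameter is $\lambda=(\theta,a,\tau)\in\Lambda=\Theta\times\R^2$, with $\Theta\subseteq\R^p$ open, and
\[
Q(\lambda;s)=e^{a}f(\theta;s-\tau).
\]
The function $f$ is positive and real analytic on $\Theta\times\R$, and bounded on $\Theta_0\times\R$ for every compact $\Theta_0\subset\Theta$.
\end{assumption}

A real analytic function $r_-:\Theta\to(0,\infty)$ is the \emph{growth rate} of $f$ if
\begin{equation}\label{eq:rate}
f(\theta;s)=F\big(\theta;e^{r_-(\theta)s}\big)\quad\text{for } s\leq-s_0,\qquad F(\theta;0)=0,\quad\partial_uF(\theta;0)>0 .
\end{equation}
Here $F(\theta;u)$ is real analytic near $\Theta\times\{0\}$, and $s_0$ can be chosen uniformly on compact subsets of $\Theta$. The \emph{decay rate} $r_+$ is the growth rate of $f(\theta;-s)$.

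Under Assumption~\ref{assp:wave}, we call the model
\begin{itemize}
\item a \emph{one-sided wave} if $p=1$ and $\theta=r_-$ is the growth rate;
\item a \emph{two-sided wave} if $p=2$, both rates exist, and $\theta=(r_-,r_+)$.
\end{itemize}
In both cases the shape is determined by the rates. Section~\ref{sec:app} gives examples.

The following lemma is the main step. It holds for any number $p$ of shape parameters, and its proof is in Subsection~\ref{proof:rate}.

\begin{lemma}[Conditioning on a rate]\label{lem:rate}
Under Assumption~\ref{assp:wave}, suppose that $f$ has decay rate $r_+$. If $\mu$ is null for a set that is unbounded above, then $e^{-wr_+}\mu$ is null for $\R$, for every $w\in\C$. The same holds for a growth rate $r_-$ and a set that is unbounded below.
\end{lemma}

Thus two populations with the same snapshots still have the same snapshots after both are reweighted by any continuous function of the rate.

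Finitely many constraints, on the other hand, are never enough. The proof of the next statement is in Subsection~\ref{proof:finite}.

\begin{proposition}\label{prop:finite}
Let $Q_1,\dots,Q_t$ be real analytic functions on an open set $\Lambda\subseteq\R^l$, with $l\geq2$. Every ball in $\Lambda$ contains the support of a nonzero smooth real function $g$ such that $(Q_j)_\sharp(g\,d\lambda)=0$ for all $j$.
\end{proposition}

\begin{theorem}\label{thm:ident}
\begin{enumerate}
\item Every design with a finite accumulation point identifies a one-sided wave.
\item A design identifies a two-sided wave if and only if it is infinite.
\end{enumerate}
\end{theorem}

\begin{proof}
For a finite design, take $g$ from Proposition~\ref{prop:finite}. Its positive and negative parts have equal mass. After normalization, they are distinct laws with the same snapshots.

For the other assertions, let $\mu$ be null for the design. Then $\mu$ is null for $\R$. This follows from analyticity if the design has a finite accumulation point, and otherwise from Lemma~\ref{lem:rate} with $w=0$.

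Applying Lemma~\ref{lem:rate} once for each rate shows that $e^{-w\cdot\theta}\mu$ is null for $\R$, for every $w\in\C^p$. By the Stone--Weierstrass theorem, every continuous function $\psi$ satisfies
\begin{equation}\label{eq:cond}
\int\psi(\theta)\,e^{za}f(\theta;s-\tau)^z\,d\mu=0,\qquad z\in\C,\ s\in\R.
\end{equation}
Let $r_0$ be the minimum of $r_-$ on the support of $\mu$. For real $z,\omega$ with $0<\omega<zr_0$, define
\begin{equation}\label{eq:Phi}
\Phi(\theta;z,\omega)=\int_\R f(\theta;s)^ze^{-\omega s}\,ds .
\end{equation}
By \eqref{eq:rate} and the boundedness of $f$, this function is finite, positive and continuous on the support of $\mu$. Replace $\psi$ by $\psi/\Phi$ in \eqref{eq:cond}, and integrate against $e^{-\omega s}\,ds$. Fubini's theorem gives
\[
\int\psi(\theta)\,e^{za-\omega\tau}\,d\mu=0 .
\]
The left side is entire in $(z,\omega)$ and vanishes on an open subset of $\R^2$, so it vanishes identically. Taking $\psi=e^{-w\cdot\theta}$ shows that the Laplace transform of $\mu$ is zero. Hence $\mu=0$.
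\end{proof}

It follows that the influence of the reference distribution disappears as constraints are added. The proof is in Subsection~\ref{proof:proj}.

\begin{corollary}\label{cor:proj}
Suppose that the design $\{s_1,s_2,\dots\}$ identifies the model, that $P_0$ has compact support in $\Lambda$, and that $\Dkl(P^\dagger\Vert P_0)<\infty$. Let $P_t^*$ be the I-projection of $P_0$ onto $\bigcap_{j\leq t}\mathcal C_j$. Then $\Dkl(P^\dagger\Vert P^*_t)\to0$. In particular, $P_t^*\to P^\dagger$ in total variation.
\end{corollary}

\section{Stability and sample size}\label{sec:stab}

Fix a compact set $K\subset\Lambda$ and a compact interval $J$ of positive length. A design $T\subseteq J$ has \emph{mesh at most $h$} if every closed subinterval of $J$ of length $h$ meets $T$. In this section, constants depend only on the model, $K$ and $J$.

\begin{theorem}\label{thm:stab}
Consider a two-sided wave and a design $T\subseteq J$ of mesh at most $h$. Let $P,P'$ be probability measures on $K$, and let $0\leq\epsilon<1$. If
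\[
W_1\big((Q_s)_\sharp P,(Q_s)_\sharp P'\big)\leq\epsilon\qquad\text{for all }s\in T,
\]
then
\begin{equation}\label{eq:stab}
W_1(P,P')\leq C\,\Big(\min\Big\{\frac1h,\ \log\frac1\epsilon\Big\}\Big)^{-1/20}.
\end{equation}
\end{theorem}

The proof is in Subsections~\ref{proof:tools} and~\ref{proof:stab}. The window $J$ is arbitrary and need not contain the peak of any wave. With exact data, the number of constraints required is polynomial in the inverse accuracy.

\begin{corollary}\label{cor:ipfp}
Consider a two-sided wave. Suppose that $P_0$ is supported on $K$ and $\Dkl(P^\dagger\Vert P_0)<\infty$. Run IPFP on the constraints \eqref{eq:constraints} at $t\geq2$ equally spaced times spanning $J$. Let $P_{i,j}$ be the iterate at step $j$ of cycle $i$. Then
\[
\limsup_{i\to\infty}\ \max_j\,W_1(P_{i,j},P^\dagger)\leq Ct^{-1/20}.
\]
\end{corollary}

\begin{proof}
The iterates are supported on $K$. By \cite[Proposition 2.1]{SE}, the existence of a feasible law with finite relative entropy implies that each of their $t$ snapshots converges to its target in total variation. The outputs are bounded on $K\times J$, so these snapshots also converge in $W_1$. Now apply Theorem~\ref{thm:stab}.
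\end{proof}

We next consider sampling error. An \emph{unpaired experiment of size $n$} observes $Q(\lambda_i;s_i)$ for $i=1,\dots,n$, where the $\lambda_i$ are independent with law $P$. Each time $s_i\in J$ may be chosen using the earlier observations. Define the minimax error
\[
\mathcal R_n=\inf\ \sup_P\ \mathbb E_P\,W_1(\widehat P,P).
\]
The supremum is over laws on $K$, and the infimum is over all such experiments and all estimators $\widehat P$.

The next theorem does not use Assumption~\ref{assp:wave}. Its proof is in Subsection~\ref{proof:lower}.

\begin{theorem}\label{thm:lower}
Let $l\geq3$, and let $Q$ be any real analytic function on a neighborhood of $K\times J$. Suppose that $K$ contains a closed ball on which $\nabla_\lambda Q(\lambda;s)\neq0$ for all $s\in J$. Then $\mathcal R_n\geq c(\log n)^{-2/l}$ for all large $n$.
\end{theorem}

For comparison, observing the parameters themselves gives error $O(n^{-1/l})$ \cite{Dudley}. For recovery of the full parameter distribution, scalar snapshots therefore raise the required sample size from $O(\epsilon^{-l})$ to at least $\exp(c\epsilon^{-l/2})$. No choice of times within the window avoids this.

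\begin{corollary}\label{cor:minimax}
For a two-sided wave, a set $K$ with nonempty interior, and all large $n$,
\[
c(\log n)^{-1/2}\leq\mathcal R_n\leq C(\log n)^{-1/20}.
\]
\end{corollary}

\begin{proof}
Here $l=4$ and $\partial_aQ=Q>0$, so Theorem~\ref{thm:lower} gives the lower bound.

For the upper bound, take $t=\lceil\log n\rceil$ equally spaced times and $\lfloor n/t\rfloor$ observations at each. Let $e_n$ be the largest $W_1$ error of the $t$ empirical snapshots. On a bounded interval, $m$ observations give expected error $O(m^{-1/2})$. Hence $\mathbb E\,e_n\leq Ct^{3/2}n^{-1/2}$, and $e_n\leq n^{-1/4}$ outside an event of probability $O(n^{-1/5})$.

From a finite $1/n$-net of the laws on $K$, choose $\widehat P$ to minimize the largest $W_1$ distance between its snapshots and the empirical ones. Its snapshots are then within $2e_n+C/n$ of the true ones. Theorem~\ref{thm:stab} and the boundedness of $K$ complete the proof.
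\end{proof}

\section{Applications}\label{sec:app}

\subsection{The SIR model}

Consider \eqref{eq:sir} with $(S_0,I_0,\beta,\gamma)\in(0,\infty)^4$. Let the output be either the new cases $S(s)-S(s+\Delta)$, for a fixed $\Delta>0$, or the prevalence $I(s)$.

\begin{theorem}\label{thm:sir}
After an analytic change of parameters, the SIR model is a two-sided wave. Consequently, a design determines every compactly supported law of $(S_0,I_0,\beta,\gamma)$ if and only if it is infinite. Theorem~\ref{thm:stab} and Corollaries~\ref{cor:proj}, \ref{cor:ipfp} and~\ref{cor:minimax} hold in the original parameters.
\end{theorem}

The proof is in Subsection~\ref{proof:sir}. In particular, the weekly design of \cite{SE}, continued indefinitely, identifies the population. So does any infinite set of times during the early surge.

Calibrated SIR distributions are often spread along a line in the $(\beta,\gamma)$ plane \cite{SE,KE}. Theorem~\ref{thm:sir} shows that such ambiguity is not inherent in cross-sectional observation. Proposition~\ref{prop:finite} and Corollary~\ref{cor:minimax} show that finite designs and finite samples nevertheless leave ambiguity.

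\begin{remark}
Suppose that each county reports an unknown fraction $\pi$ of its cases, where $\pi$ is bounded away from zero and may depend arbitrarily on the other parameters. This only changes $a$ from $-\log\beta$ to $\log(\pi/\beta)$. Both $\gamma$ and the reproduction number $\beta S_0/\gamma$ are functions of $(\theta,\tau)$, so their joint law is still identified.
\end{remark}

\subsection{Models with several infected compartments}

Let $y\in\R^d$ list the infected compartments, and consider
\begin{equation}\label{eq:multi}
S'=-\beta S\,c^\top y,\qquad y'=\beta S\,(c^\top y)\,e-By .
\end{equation}
The probability vector $e$ distributes new infections among the compartments, and the nonzero vector $c\geq0$ gives their infectiousness. The matrix $B$ describes progression and removal. It is invertible, with nonpositive off-diagonal entries and nonnegative column sums. We take $e$, $c$ and $B$ as known and assume that $ec^\top-B$ is irreducible. This covers the SEIR model and models with asymptomatic or multi-stage infection.

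Suppose that $R_0=\beta c^\top B^{-1}e>1$. The \emph{outbreak solution} leaves the disease-free state $(1,0)$ at $s=-\infty$ along the positive dominant eigenvector. Let $f$ be its incidence $-S'$. We observe $e^af(s-\tau)$, where $e^a$ accounts for population size and reporting, and $\tau$ is the onset time.

\begin{theorem}\label{thm:multi}
For every $d$, this model is a one-sided wave after an analytic change of the parameter $R_0$. Consequently, every design with a finite accumulation point determines every compactly supported law of $(R_0,a,\tau)\in(1,\infty)\times\R^2$.
\end{theorem}

The proof is in Subsection~\ref{proof:multi}.

\section{Conclusions and future directions}\label{sec:con}

Scalar cross-sections determine the full parameter distribution of the SIR model. Within a fixed window, polynomially many exact constraints achieve any given accuracy, and IPFP inherits this guarantee. The unpaired sample size needed for that accuracy is exponential, and the lower bound holds for general analytic models.

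Several questions remain. We do not know the sharp exponent in Corollary~\ref{cor:minimax}, and we do not expect $1/20$ to be optimal. Our SIR results require compact support inside $(0,\infty)^4$, whereas the reference box in \cite{SE} touches the boundary. The stability estimate concerns a fixed window and gives no rate for ever longer weekly follow-up. Finally, we do not know whether the SEIR model is identified when its latent and infectious periods are also random. Its decay involves two independent rates, so Lemma~\ref{lem:rate} does not apply at that end.

\section{Proofs}\label{sec:proofs}

The positive constants $c,C$ may change from line to line. On $\C^d$ we use the maximum norm.

\subsection{Proof of Lemma~\ref{lem:rate}}\label{proof:rate}

\begin{proof}
Reversing time exchanges the two statements, so we treat the decay rate. Let $K$ be a compact set supporting $\mu$. Write $\kappa=r_+$, and let $\kappa_0>0$ and $\kappa_1$ be its minimum and maximum on $K$.

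By the definition of the decay rate, $Q$ is a positive multiple of $e^{-\kappa s}$ times a power series in $e^{-\kappa s}$ with constant term one. After moving the origin of time far enough to the right, we therefore have
\begin{equation}\label{eq:normal}
\log Q(\lambda;s)=b(\lambda)-\kappa(\lambda)s+g\big(\lambda;e^{-\kappa(\lambda)s}\big),\qquad\lambda\in K,\ s\geq0 .
\end{equation}
Here $b$ is continuous, and $g$ is continuous on $K\times\{|u|\leq3\}$, holomorphic in $u$, and bounded by one.

Expand $e^{zg(\lambda;u)}=\sum_{k\geq0}c_k(\lambda;z)u^k$. The coefficients are entire in $z$, and Cauchy's estimate gives $|c_k|\leq3^{-k}e^{|z|}$. Define the entire functions
\[
G_k(z,w)=\int e^{zb-w\kappa}\,c_k(\lambda;z)\,d\mu(\lambda).
\]
They satisfy
\begin{equation}\label{eq:Gbound}
|G_k(z,w+x)|\leq C\,3^{-k}e^{C(|z|+|w|)-\kappa_0x},\qquad x\geq0,
\end{equation}
and
\begin{equation}\label{eq:series}
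M_{e^{-w\kappa}\mu}(z,s)=\sum_{k\geq0}G_k\big(z,\,w+(z+k)s\big),\qquad s\geq0 .
\end{equation}

Suppose that $M_\mu(\cdot,s_j)=0$ along a sequence $s_j\to\infty$. We show by induction on $k\geq0$ that $G_k\equiv0$. Assume that $G_m\equiv0$ for all $m<k$. Fix $v\neq0$, and use \eqref{eq:series} with $w=0$, $s=s_j$ and $z=-k+v/s_j$. By \eqref{eq:Gbound},
\[
G_k(-k+v/s_j,\,v)=-\sum_{m\geq1}G_{k+m}(-k+v/s_j,\,v+ms_j)=O(e^{-\kappa_0s_j}).
\]
A nonzero entire function vanishes to finite order at the origin, so its values at $v/s_j$ cannot decay faster than every power of $1/s_j$. Hence $\zeta\mapsto G_k(-k+\zeta,v)$ vanishes identically. Since $v\neq0$ was arbitrary, $G_k\equiv0$.

Equation \eqref{eq:series} now shows that $e^{-w\kappa}\mu$ is null for $[0,\infty)$. By analyticity, it is null for $\R$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:finite}}\label{proof:finite}

\begin{proof}
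For a smooth function $\varphi$ and a multi-index $\nu$ with $|\nu|\leq N$, the chain rule gives
\[
\partial^\nu\varphi(Q_j)=\sum_{k=0}^N b_{\nu,j,k}(\lambda)\,\varphi^{(k)}(Q_j),
\]
where the coefficients are analytic and independent of $\varphi$. Choose $N$ so that $\binom{N+l}{l}>t(N+1)$. The linear system
\[
\sum_{|\nu|\leq N}d_\nu b_{\nu,j,k}=0,\qquad1\leq j\leq t,\quad0\leq k\leq N,
\]
has more unknowns than equations. The real analytic functions on the ball form an integral domain, so the system has a nonzero analytic solution $(d_\nu)$.

The operator $D=\sum_\nu d_\nu\partial^\nu$ is nonzero and annihilates every $\varphi(Q_j)$. Choose a smooth function $\chi$, compactly supported in the ball, for which $g=D^*\chi\neq0$, where $D^*$ is the formal adjoint. Integration by parts gives $\int\varphi(Q_j)g\,d\lambda=0$ for all $\varphi$ and $j$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:proj}}\label{proof:proj}

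\begin{proof}
Put $d_t=\Dkl(P_t^*\Vert P_0)$. This sequence is nondecreasing and bounded by $\Dkl(P^\dagger\Vert P_0)$. For $t'>t$, inequality \eqref{eq:triangle} gives $\Dkl(P^*_{t'}\Vert P_t^*)\leq d_{t'}-d_t$. By Pinsker's inequality, $P_t^*$ converges in total variation.

The limit has compact support and satisfies every constraint, so it equals $P^\dagger$. Lower semicontinuity then gives $\Dkl(P^\dagger\Vert P_0)\leq\lim_td_t$. Applying \eqref{eq:triangle} once more,
\[
\Dkl(P^\dagger\Vert P_t^*)\leq\Dkl(P^\dagger\Vert P_0)-d_t\to0.\qedhere
\]
\end{proof}

\subsection{Auxiliary estimates}\label{proof:tools}

We use the standard cutoff functions of \cite[Theorem 1.4.2]{Hormander}. Given a compact set and a neighborhood of it, there is for each integer $N\geq1$ a smooth function $0\leq\chi_N\leq1$ that equals one on the set, is supported in the neighborhood, and satisfies
\begin{equation}\label{eq:cutoff}
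|\partial^\nu\chi_N|\leq(CN)^{|\nu|},\qquad|\nu|\leq N .
\end{equation}

We also use the kernels
\[
j_R(x)=\prod_{i=1}^l R\,j(Rx_i),
\]
where $j$ is the probability density on $\R$ proportional to $(\sin x/x)^4$. The Fourier transform of $j_R$ is supported in $[-4R,4R]^l$, and $\int|x|\,j_R(x)\,dx\leq C/R$.

\begin{lemma}\label{lem:tools}
Let $\phi$ be holomorphic on the domain indicated below, and let $B,L\geq0$. The constants $c,C$ do not depend on $\phi$, $B$, $L$ or $R$.
\begin{enumerate}
\item[(a)] Let $\Omega\subset\C$ be a bounded domain, $E\subset\Omega$ a nondegenerate segment, and $E'\subset\Omega$ compact. If $|\phi|\leq e^B$ on $\Omega$ and $|\phi|\leq e^{-L}$ on $E$, then $|\phi|\leq e^{B-cL}$ on $E'$.
\item[(b)] Let $E\subset\R^d$ be a product of nondegenerate segments, and fix $A>0$. If $|\phi(\zeta)|\leq e^{B+A|\zeta|}$ on $\C^d$ and $|\phi|\leq e^{-L}$ on $E$, then for $R\geq2$,
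\[
\log|\phi(\zeta)|\leq B+CR-cL/\log R,\qquad|\zeta|\leq R .
\]
\item[(c)] Fix $\delta>0$. If $|\phi|\leq e^B$ on $\{\re s>-\delta\}$ and $|\phi|\leq e^{-L}$ on $[0,1]$, then
\[
\log|\phi(s)|\leq B-cL\,\frac{1+\re s}{(1+|s|)^2},\qquad\re s\geq0 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) is the two-constants theorem \cite[Section 4.3]{Ransford}.

For (b), apply (a) in one variable at a time. This gives $\log|\phi|\leq B+C-cL$ on the unit polydisc. Then apply the three-circles theorem, with radii $1$, $R$ and $eR$, on each complex line through the origin.

For (c), the map $x=s/(s+2\delta)$ sends the half-plane onto the unit disc. Part (a) gives $\log|\phi|\leq B-cL$ for $|x|\leq1/2$. The three-circles theorem then gives $\log|\phi|\leq B-cL(1-|x|^2)$ throughout the disc. Finally,
\[
1-|x|^2=\frac{4\delta(\delta+\re s)}{|s+2\delta|^2}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:stab}}\label{proof:stab}

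Put $L=\min\{1/h,\log(1/\epsilon)\}$. Since $K$ is bounded, we may assume that $L$ is large. We call a quantity \emph{$\alpha$-small} if, for every $0<\alpha'<\alpha$, its absolute value is at most $C_{\alpha'}\exp(-L^{\alpha'})$. The constants must be uniform in the measures, the design, and any auxiliary variables in the stated ranges.

All measures below are supported on $K$ and have total variation at most two. For a nondegenerate compact interval $J'$, put
\[
[\mu]_{J'}=\sup\{|M_\mu(z,s)|:0\leq z\leq1,\ s\in J'\}.
\]
The functions $M_\mu(z,\cdot)$, $0\leq z\leq1$, are holomorphic and uniformly bounded on a fixed complex neighborhood of any given compact interval. By Lemma~\ref{lem:tools}(a), whether $[\mu]_{J'}$ is $\alpha$-small does not depend on $J'$. We therefore omit the subscript.

We first prove a quantitative form of Lemma~\ref{lem:rate}. It replaces the induction by a filter that extracts each term of \eqref{eq:series} directly.

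\begin{lemma}\label{lem:quant}
Let $\kappa$ be $r_-$ or $r_+$. If $[\mu]$ is $\alpha$-small, then $[e^{-w\kappa}\mu]$ is $(\alpha/3)$-small for $0\leq w\leq1$.
\end{lemma}

\begin{proof}
Translate time, and reverse it if necessary, so that \eqref{eq:normal} holds. Take $J'=[0,1]$. Fix $0<\alpha_2<\alpha_1<\alpha/3$, and put $N=L^{\alpha_1}$ and $N_2=L^{\alpha_2}$. It suffices to prove the bound $Ce^{-N_2}$ for large $L$.

\emph{Step 1: complex times.} Let $\delta=(\log2)/\kappa_1$. The series \eqref{eq:series} with $w=0$ extends $M_\mu(z,\cdot)$ holomorphically to $\re s>-\delta$. For real $z$, we have there
\begin{equation}\label{eq:abs}
|M_\mu(z,s)|\leq\sum_{m\geq0}\int\big|e^{zb}c_m\,e^{-(z+m)\kappa s}\big|\,d|\mu|\leq Ce^{C|z|+\kappa_1|z|\re s}.
\end{equation}
By Lemma~\ref{lem:tools}(b) in the variable $z$, the value $M_\mu(z,s)$ is $\alpha$-small for $|z|\leq N$ and $s\in[0,1]$. For real $z$ in this range, apply Lemma~\ref{lem:tools}(c) to $e^{-\kappa_1Ns}M_\mu(z,s)$, with $B=CN$. Since $3\alpha_1<\alpha$, we obtain
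\begin{equation}\label{eq:vertical}
|M_\mu(z,s+i\sigma)|\leq e^{-N},\qquad-N\leq z\leq N,\quad0\leq s\leq1,\quad|\sigma|\leq N .
\end{equation}

\emph{Step 2: extracting one term.} Put $d=\kappa_0/2$, and define
\[
\psi(\sigma)=e^{-\sigma^2/(2N)}\,\frac{\sin(d\sigma)}{\pi\sigma},\qquad V(x)=\int_\R\psi(\sigma)e^{-ix\sigma}\,d\sigma .
\]
Then $V$ is the indicator of $[-d,d]$ convolved with a centered Gaussian of variance $1/N$. Thus $V=1+O(e^{-cN})$ for $|x|\leq d/2$, and $V=O(e^{-cN})$ for $|x|\geq3d/2$.

Let $k\leq N_2$ be a nonnegative integer, and take $z=-k+\zeta$ with $0\leq\zeta\leq\zeta_0:=\kappa_0/(4\kappa_1)$. For $s\in[0,1]$,
\[
\int_\R\psi(\sigma)M_\mu(z,s+i\sigma)\,d\sigma=\sum_{m\geq0}\int V\big((z+m)\kappa\big)\,e^{zb}c_m\,e^{-(z+m)\kappa s}\,d\mu .
\]
On $K$ we have $|(z+k)\kappa|\leq d/2$, whereas $|(z+m)\kappa|\geq3d/2$ for $m\neq k$. By \eqref{eq:abs}, the right side is therefore $G_k(z,\zeta s)+O(e^{Ck-cN})$.

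The left side is $O(e^{Ck-cN})$. Indeed, \eqref{eq:vertical} applies for $|\sigma|\leq N$. For $|\sigma|>N$, we use \eqref{eq:abs} and $\int_{|\sigma|>N}|\psi|\leq Ce^{-N/2}$. Since $k\leq N_2=o(N)$, it follows that
\[
|G_k(-k+\zeta,v)|\leq Ce^{-cN},\qquad(\zeta,v)\in[\zeta_0/2,\zeta_0]\times[0,\zeta_0/2].
\]

\emph{Step 3: reassembling the series.} By \eqref{eq:Gbound}, Lemma~\ref{lem:tools}(b) applies to $(\zeta,v)\mapsto G_k(-k+\zeta,v)$ with $B=C(k+1)$. Taking $R=N_2+2$, we obtain
\[
|G_k(-k+\zeta,v)|\leq e^{-2N_2},\qquad|\zeta|,|v|\leq N_2+2 .
\]
For $z,s,w\in[0,1]$, this bounds every term of \eqref{eq:series} with $k\leq N_2$. By \eqref{eq:Gbound}, the remaining terms sum to $O(3^{-N_2})$. Hence $[e^{-w\kappa}\mu]\leq Ce^{-N_2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stab}]
Let $\mu=P-P'$.

\emph{Step 1: interpolating the data.} For $0\leq z\leq1$, the functions $y\mapsto y^z$ are uniformly Lipschitz on the range of $Q$ over $K\times J$. Hence $|M_\mu(z,s)|\leq C\epsilon$ for $s\in T$.

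Choose $\eta>0$ so that $M_\mu(z,\cdot)$ is holomorphic and uniformly bounded within distance $\eta$ of $J$. Fix an interval $J'\subseteq J$ of length $\ell\leq\eta/8$. For an integer $1\leq m\leq\ell/(2h)$, divide $J'$ into $2m$ equal parts, and choose a design point in every other part. These $m$ points satisfy $|s_i-s_j|\geq|i-j|\ell/(2m)$. Their Lagrange basis polynomials are therefore bounded on $J'$ by
\[
\frac{(2m)^{m-1}}{(i-1)!\,(m-i)!}\leq C^m .
\]
Hermite's remainder formula, on the circle of radius $\eta/2$ about the midpoint of $J'$, bounds the interpolation error by $C3^{-m}$. Thus
\[
[\mu]_{J'}\leq C^m\epsilon+C3^{-m}.
\]
Taking $m=\lfloor cL\rfloor$ with $c$ small shows that $[\mu]$ is $1$-small.

\emph{Step 2: conditioning on both rates.} Put $\mu_w=e^{-w\cdot\theta}\mu$. Two applications of Lemma~\ref{lem:quant} show that $[\mu_w]$ is $(1/9)$-small for $w\in[0,1]^2$.

\emph{Step 3: integrating over time.} Let $r_0$ be the smallest value of either rate on $K$, and take $z\in[1/2,1]$. By \eqref{eq:normal}, the function $M_{\mu_w}(z,\cdot)$ is bounded on a right half-plane and on a left half-plane. Lemma~\ref{lem:tools}(a) and (c) give, for each $\alpha<1/9$ and all real $s$,
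\[
|M_{\mu_w}(z,s)|\leq C\min\Big\{\exp\Big(-\frac{cL^{\alpha}}{1+|s|}\Big),\ e^{-r_0|s|/2}\Big\}.
\]
For real $|\omega|\leq r_0/4$, split the following integral where $|s|$ is a small multiple of $L^{\alpha/2}$. We find that
\[
X(w,z,\omega):=\int_\R M_{\mu_w}(z,s)e^{-\omega s}\,ds=\int e^{-w\cdot\theta+za-\omega\tau}\,\Phi(\theta;z,\omega)\,d\mu
\]
is $(1/18)$-small. Here $\Phi$ is the integral \eqref{eq:Phi}, which converges in this range because both rates exist.

The last expression is entire in $w$ and bounded by $Ce^{C|\re w|}$. Fix $\alpha_1<1/18$, and put $N=\lceil L^{\alpha_1}\rceil$. By Lemma~\ref{lem:tools}(b), $X$ remains $(1/18)$-small for complex $w$ with $|w|$ at most any fixed multiple of $N$.

\emph{Step 4: removing the shape.} Let $\Theta_0$ be the projection of $K$ onto $\Theta$. The expansions \eqref{eq:rate} at both ends extend to complex $\theta$ near $\Theta_0$. They show that $\Phi$ is holomorphic and bounded on a fixed complex neighborhood of $\Theta_0$, uniformly for $z\in[1/2,1]$ and $|\omega|\leq r_0/4$. Since $\Phi\geq c>0$ on $\Theta_0$, the same is true of $1/\Phi$ on a smaller neighborhood.

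Put $\Psi=\chi_N/\Phi$, where $\chi_N$ is a cutoff as in \eqref{eq:cutoff} that equals one on $\Theta_0$. Cauchy's estimates give $|\partial^\nu\Psi|\leq C(CN)^{|\nu|}$ for $|\nu|\leq N$. Hence
\[
|\widehat\Psi(\xi)|\leq C\min\{1,(CN/|\xi|)^N\},
\]
and $\int_{|\xi|>C'N}|\widehat\Psi|\leq Ce^{-N}$ for a suitable constant $C'$. For $w\in[0,1]^2$, Fourier inversion and Step 3 now give
\[
\int e^{-w\cdot\theta+za-\omega\tau}\,d\mu=\frac1{(2\pi)^2}\int_{\R^2}\widehat\Psi(\xi)\,X(w-i\xi,z,\omega)\,d\xi=O(e^{-N}).
\]
Since $\alpha_1<1/18$ was arbitrary, the Laplace transform of $\mu$ is $(1/18)$-small on a fixed product of four segments.

\emph{Step 5: conclusion.} Put $R=L^{1/20}$. By Lemma~\ref{lem:tools}(b), $|\widehat\mu(\xi)|\leq Ce^{-R}$ for $\xi\in[-4R,4R]^4$.

Let $\varphi$ be $1$-Lipschitz. After subtracting a constant and multiplying by a fixed cutoff equal to one on $K$, we may assume that its $L^1$ norm and Lipschitz constant are at most $C$. Then
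\[
\Big|\int\varphi\,d\mu\Big|\leq2\Vert\varphi-\varphi*j_R\Vert_\infty+\Big|\int\varphi*j_R\,d\mu\Big|\leq\frac CR+CR^4e^{-R}.
\]
This proves \eqref{eq:stab}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{proof:lower}

\begin{proof}
We construct two laws that are well separated in $W_1$ but have almost equal snapshots at all times in $J$. We may assume that $K$ is the given ball, with center $0$ and radius $3\rho$. Put $L=\lceil2\log n\rceil$ and $N=AL^{2/l}$, where $A$ is a large constant chosen in Step 3. Since $l\geq3$, we have $N\leq L$ for large $n$. The constants in Steps 1--3 do not depend on $A$.

\emph{Step 1: separation.} Let $\chi_L$ be a cutoff as in \eqref{eq:cutoff} that equals one on the ball of radius $\rho/2$ and is supported in the ball of radius $\rho$. Let $q$ be the probability density proportional to $\chi_Lj_N$. For large $n$,
\[
\int|x|\,q(x)\,dx\leq C_0/N,\qquad|\partial^\nu q|\leq CL^l(CL)^{|\nu|}\quad\text{for }|\nu|\leq L .
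\]
Let $\{x_i\}$ be the points of a cubic grid of spacing $4C_0/N$ in the ball of radius $\rho$. There are at least $cN^l$ of them. Consider densities
\[
g(\lambda)=\sum_iv_i\,q(\lambda-x_i),\qquad\sum_iv_i=0,\quad\sum_i|v_i|=2 .
\]
The terms with positive and negative coefficients define probability measures $P$ and $P'$ on $K$, with $P-P'=g\,d\lambda$.

The function $\varphi(\lambda)=\sum_i\operatorname{sign}(v_i)\,(2C_0/N-|\lambda-x_i|)^+$ is $1$-Lipschitz, and $\sum_iv_i\varphi(x_i)=4C_0/N$. Convolution with $q$ changes this sum by at most $2C_0/N$. Therefore
\begin{equation}\label{eq:sep}
W_1(P,P')\geq2C_0/N .
\end{equation}

\emph{Step 2: high frequencies.} Put $m(\xi,s)=\int e^{i\xi Q_s}g\,d\lambda$. The analytic vector field $Y=\nabla Q_s/|\nabla Q_s|^2$ satisfies $YQ_s=1$. Let $Dg=\operatorname{div}(gY)$. Repeated integration by parts gives $|m(\xi,s)|\leq|\xi|^{-L}\Vert D^Lg\Vert_{L^1}$.

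If $\mathcal F_u$ is the flow of $Y$, then
\[
D^Lg(\lambda)=\partial_u^L\big[g(\mathcal F_u(\lambda))\det\nabla\mathcal F_u(\lambda)\big]_{u=0}.
\]
In this formula we may replace $g$ by its Taylor polynomial of degree $L$ at $\lambda$. That polynomial is bounded by $CL^le^{CL}$ on a fixed complex ball about $\lambda$. The flow is holomorphic in a fixed disc in $u$, uniformly on $K\times J$. Cauchy's estimate therefore gives
\[
|m(\xi,s)|\leq CL^l\,(C_1L/|\xi|)^L .
\]
Consequently, $\int_{|\xi|>eC_1L}|m(\xi,s)|\,d\xi\leq CL^{l+1}e^{-L}$.

\emph{Step 3: low frequencies.} Choose $\eta>0$ so that $Q(\lambda;\cdot)$ is holomorphic and bounded by $C_2$ within distance $\eta$ of $J$, for all $\lambda\in K$. Choose finitely many points $\sigma\in J$ so that every $s\in J$ is within $\eta/4$ of one of them. At each of these points, impose the linear conditions
\begin{equation}\label{eq:moments}
\partial_s^j\int Q(\lambda;s)^kg\,d\lambda\,\Big|_{s=\sigma}=0,\qquad0\leq j,k\leq C_3L .
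\end{equation}
The condition with $j=k=0$ is $\sum_iv_i=0$.

Expand $m(\xi,s)$ in powers of $\xi$ and $s-\sigma$. The term with indices $(j,k)$ is bounded by $2\cdot4^{-j}(C_2|\xi|)^k/k!$. Under \eqref{eq:moments}, only terms with $j>C_3L$ or $k>C_3L$ remain. Thus
\[
|m(\xi,s)|\leq C\exp(eC_2|\xi|-C_3L).
\]
For $C_3$ large, this is at most $Ce^{-L}$ whenever $|\xi|\leq eC_1L$.

There are at most $CL^2$ conditions in \eqref{eq:moments}, and at least $cA^lL^2$ unknowns $v_i$. For $A$ large, a nonzero solution exists. We normalize it so that $\sum_i|v_i|=2$.

\emph{Step 4: testing.} By Fourier inversion, $(Q_s)_\sharp(P-P')$ has a density bounded by $CL^{l+1}e^{-L}$ and supported in a fixed interval. Its total variation is therefore at most $CL^{l+1}e^{-L}$, uniformly for $s\in J$.

Couple the experiments under $P$ and $P'$ one observation at a time. Until the first disagreement they choose the same times. Hence the total variation distance between their laws is at most $CnL^{l+1}e^{-L}$, which tends to zero. The triangle inequality and \eqref{eq:sep} show that every estimator has risk at least $c/N$ under one of $P$ and $P'$. This proves the theorem.
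\end{proof}

\subsection{Proof of Theorem~\ref{thm:sir}}\label{proof:sir}

\begin{proof}
\emph{Step 1: the orbit.} Put $X=\beta S$ and $Y=\beta I$. Then $X'=-XY$ and $Y'=(X-\gamma)Y$, and $E=X+Y-\gamma\log X$ is conserved. Since $Y>0$, the equation $x-\gamma\log x=E$ has two simple roots $x_+<\gamma<x_-$. Moreover,
\[
X'=U(X),\qquad U(x)=-x\,(E-x+\gamma\log x).
\]
Thus $X$ exists for all real $s$ and decreases from $x_-$ to $x_+$. We have $U'(x_\pm)=x_\pm-\gamma$. Define
\[
r_-=x_--\gamma,\qquad r_+=\gamma-x_+ .
\]

\emph{Step 2: the rates determine the orbit.} Let $\ell=\log(x_-/x_+)>0$. The equation for the roots gives $x_--x_+=\gamma\ell$, so $x_+=\gamma\ell/(e^\ell-1)$. Hence
\[
r_-+r_+=\gamma\ell,\qquad\frac{r_+}{r_-+r_+}=\frac1\ell-\frac1{e^\ell-1}.
\]
The last function has derivative $-\ell^{-2}+(2\sinh(\ell/2))^{-2}<0$, and it decreases from $1/2$ to $0$. Therefore $(\gamma,\ell)\mapsto\theta=(r_-,r_+)$ is an analytic diffeomorphism of $(0,\infty)^2$ onto $\Theta=\{0<r_+<r_-\}$. In particular, $\theta$ determines $\gamma$, $x_\pm$ and $E$.

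Let $(X_\theta,Y_\theta)$ be the solution on this orbit with $X_\theta(0)=\gamma$. Let $\tau$ be the unique time at which $X=\gamma$, and put $a=-\log\beta$. Then
\[
S(s)=e^aX_\theta(s-\tau),\qquad I(s)=e^aY_\theta(s-\tau).
\]
By the implicit function theorem, $(S_0,I_0,\beta,\gamma)\mapsto(\theta,a,\tau)$ is analytic. The displayed formulas at $s=0$ give an analytic inverse on $\Theta\times\R^2$. So Assumption~\ref{assp:wave} holds with
\[
f(\theta;s)=X_\theta(s)-X_\theta(s+\Delta)\qquad\text{or}\qquad f(\theta;s)=Y_\theta(s).
\]

\emph{Step 3: the expansions.} Define
\[
Z(x)=(x-x_+)\exp\Big(-\int_\gamma^x\Big[\frac{r_+}{U(\xi)}+\frac1{\xi-x_+}\Big]\,d\xi\Big).
\]
The poles of the integrand at $x_+$ cancel. Thus $Z$ is jointly analytic in $(\theta,x)$ across $x=x_+$, with $Z(x_+)=0$ and $Z'(x_+)>0$. Since $Z'/Z=-r_+/U$, we have $Z(X_\theta(s))=Z(\gamma)e^{-r_+s}$, where $Z(\gamma)>0$.

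Inverting $Z$ near $x_+$ gives $X_\theta(s)=H(\theta;e^{-r_+s})$ for large $s$, locally uniformly in $\theta$. Here $H$ is analytic, $H(\theta;0)=x_+$ and $\partial_uH(\theta;0)>0$. With $u=e^{-r_+s}$, the two choices of $f$ become
\[
H(\theta;u)-H(\theta;e^{-r_+\Delta}u)\qquad\text{and}\qquad\frac{r_+u\,\partial_uH(\theta;u)}{H(\theta;u)} .
\]
Both vanish at $u=0$ and have positive derivative there. Hence $r_+$ is the decay rate.

The same construction at $x_-$ gives $X_\theta(s)=H_-(\theta;e^{r_-s})$, with $\partial_uH_-(\theta;0)<0$. With $u=e^{r_-s}$, the two outputs are $H_-(\theta;u)-H_-(\theta;e^{r_-\Delta}u)$ and $-r_-u\,\partial_uH_-/H_-$. Both again vanish at zero with positive derivative, so $r_-$ is the growth rate.

The model is therefore a two-sided wave. The change of parameters is bi-Lipschitz on compact sets, so the Wasserstein bounds also hold in the original parameters.
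\end{proof}

\subsection{Proof of Theorem~\ref{thm:multi}}\label{proof:multi}

\begin{proof}
The assumptions on $B$ imply that $e^{-Bs}$ has nonnegative entries and decays exponentially. For $r\geq0$, put
\[
G(r)=c^\top(r+B)^{-1}e=\int_0^\infty e^{-rs}\,c^\top e^{-Bs}e\,ds .
\]
By irreducibility, $G>0$. Also $G'<0$ and $G(r)\to0$ as $r\to\infty$. Thus $r\mapsto R_0=G(0)/G(r)$ is an analytic diffeomorphism from $(0,\infty)$ onto $(1,\infty)$. We use $\theta=r$ as the parameter, so that $\beta=1/G(r)$.

The nonnegative vector $v=(r+B)^{-1}e$ satisfies $(\beta ec^\top-B)v=rv$. By the Perron--Frobenius theorem, $v$ is strictly positive and every eigenvalue of this matrix has real part at most $r$. The Jacobian $A$ of \eqref{eq:multi} at $(1,0)$ has these eigenvalues together with zero. Hence $(kr-A)^{-1}$ is bounded uniformly for integers $k\geq2$, and locally uniformly for complex $r$ near $(0,\infty)$.

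Following Poincar\'e's classical method, we construct the outbreak solution as a series
\[
(S,y)=(1,0)+\sum_{k\geq1}p_k(r)\,e^{krs},\qquad p_1=(-1/r,\,v).
\]
The vector field is quadratic. For $k\geq2$, the equation therefore determines $(kr-A)p_k$ as a sum of bilinear expressions in the pairs $(p_i,p_{k-i})$. Thus $p_k$ is holomorphic in $r$, and
\[
|p_k|\leq C\sum_{i=1}^{k-1}|p_i|\,|p_{k-i}| .
\]
Comparison with the Catalan recursion gives $|p_k|\leq C^k$, locally uniformly in $r$. So the series converges for sufficiently negative $s$, and $f=-S'=e^{rs}+O(e^{2rs})$ has the form \eqref{eq:rate}.

For such $s$, all components of $(S,y)$ are positive. They remain positive forward in time, and $S+\sum_iy_i$ is nonincreasing. The solution therefore exists for all $s$ and depends analytically on $(r,s)$. Its incidence satisfies $0<f\leq\beta\max_ic_i$. The model is thus a one-sided wave, and Theorem~\ref{thm:ident} applies.
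\end{proof}

\end{document}
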